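\documentclass[10pt]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generic Uniqueness in Elastic Image Registration with Exact Mass Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse register two plane images by minimizing the linear elastic energy among exactly mass preserving deformations. Their main theorem gives at least one optimal deformation. We prove that for generic images there is exactly one. For every smooth template and every smooth reference, an arbitrarily small smooth random perturbation of the reference makes the optimal deformation unique with probability one. Consequently, the problem is well posed on a dense $G_\delta$ set of pairs of $C^k$ images, for each $1\le k\le\infty$. The images need not be close to each other, and the domain is only Lipschitz. An example with smooth images shows that the exceptional set can be non-empty.
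\end{abstract}

\maketitle

\section{Introduction}

The purpose of image registration is to decide which point of one image corresponds to a given point of another. In medical applications this correspondence is used to transfer measurements between scans. A variational model for it should therefore single out one transformation, and that transformation should change little when the data change little.

We consider the model of Wlaz\l{}o, Fe\ss{}ler, Pinnau, Siedow and Tse \cite{W}. The {\em reference} and the {\em template} are positive densities $\rho_R$ and $\rho_T$ of equal mass on a domain $\Omega\subset\R^2$. Among the deformations $\phi=\id+u$ which fix the boundary and satisfy $\det(\nabla\phi)\,\rho_T\circ\phi=\rho_R$, one minimizes
\begin{equation}\label{eq:S}
 \mathcal S(u)=\int_\Omega\frac\mu4|\nabla u+\nabla u^\top|^2+\frac\lambda2(\dv u)^2\,dx .
\end{equation}
By \cite[Theorem 1]{W}, there is at least one minimizer in $H^1$. Existence theorems for other elastic models are found in \cite{BH,BMR}. Uniqueness is another matter, because the constraint is not convex. In registration by optimal transport \cite{ZYHT} it follows from Brenier's theorem \cite{Br}, but that theorem does not apply to a cost involving $\nabla\phi$.

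The uniqueness results under a Jacobian constraint that we know of concern special situations. For incompressible maps there are criteria which require a sufficiently small, or otherwise controlled, pressure \cite{BKV,DB,GJK}. Closest to our question is the work of Guerra, Koch and Lindberg \cite{GKL}, who ask whether energy minimization selects one solution of $\det\nabla\phi=f$. For the Dirichlet energy they prove uniqueness for a class of radial $f$, and they show that for other radial $f$ the radial map is not a minimizer.

Here we prove uniqueness for generic data, in the sense of both probability and category, with no assumption of smallness or symmetry. The first step is familiar from the work of Morgan \cite{Mo} and Ma\~n\'e \cite{Ma} on other variational problems: where the optimal value is differentiable, all minimizers have the same first variation. In our case they have the same Lagrange multiplier. The main point is to show that the multiplier determines the minimizer. Two minimizers with a common multiplier solve an overdetermined system, and a count of Taylor coefficients shows that for generic $\rho_R$ they can differ only by a conformal map.

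This count requires minimizers to be smooth near almost every point. The partial regularity theorem of Evans and Gariepy \cite{EG} assumes that the minimizer is Lipschitz and non-degenerate, and that of \cite{CK} assumes a H\"older continuous pressure. We have no such information, so we prove the regularity that we need. We use the blow-up method of Evans \cite{Ev}. The comparison maps are built from the topological constructions of Edwards and Kirby \cite{EK} and Sullivan \cite{Su}, together with a theorem of Bourgain and Brezis \cite{BB}.

Section 2 states the theorem and proves generic uniqueness, given the regularity lemma. That lemma is proved in Section 3, and its comparison maps are constructed in Appendix A. Section 4 contains the example of non-uniqueness, and Section 5 concludes.

\section{Mathematical formulation and uniqueness proof}

We write $J\phi=\det\nabla\phi$. For $1\le k\le\infty$ let
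\[
 \D^k=\Big\{\rho\in C^k(\overline\Omega):\ \min\rho>0,\ \int_\Omega\rho\,dx=1\Big\},
\]
with the $C^k$ topology. We work under the following assumptions.

\begin{ass}\label{ass1}
The set $\Omega\subset\R^2$ is open, bounded and connected, with Lipschitz boundary. The Lam\'e parameters satisfy $\mu>0$ and $\lambda\ge-\mu$.
\end{ass}

\begin{ass}\label{ass2}
The densities $\rho_R$ and $\rho_T$ belong to $\D^1$.
\end{ass}

Each $\D^k$ is a Baire space in which $\D^\infty$ is dense. The feasible set is
\[
 \M(\rho_R,\rho_T)=\big\{\phi\in\id+H^1_0(\Omega;\R^2):\ \phi\in\overline\Omega\ \text{ and }\ \rho_T(\phi)J\phi=\rho_R\ \text{ a.e.}\big\}.
\]
Integration by parts gives $\mathcal S(\phi-\id)=E(\phi)-E(\id)$, where
\[
 E(\phi)=\int_\Omega Q(\nabla\phi)\,dx,\qquad Q(A)=\frac\mu2|A|^2+\frac{\mu+\lambda}2(\tr A)^2 .
\]
The form $Q$ is positive definite, and the registration problem reads
\begin{equation}\label{P}
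 m(\rho_R,\rho_T):=\inf\{E(\phi):\ \phi\in\M(\rho_R,\rho_T)\}.\tag{P}
\end{equation}
We denote the Navier--Lam\'e operator by $\A=\mu\Delta+(\mu+\lambda)\nabla\dv$.

To define random perturbations, let $h_1,h_2,\dots$ be the non-constant monomials, ordered by degree, with their means over $\Omega$ subtracted. Given $\rho_0\in\D^\infty$, take any numbers $c_j>0$ with $\sum_jc_j\|h_j\|_{C^j}<\min\rho_0$, and set
\begin{equation}\label{eq:random}
 \rho_t=\rho_0+\sum_{j\ge1}t_jh_j\in\D^\infty ,
\end{equation}
where the $t_j$ are independent and uniformly distributed on $[-c_j,c_j]$.

\begin{Thm}\label{thm}
Under Assumptions \ref{ass1} and \ref{ass2}, problem \eqref{P} has an optimal solution. Let $\mathcal U\subset\D^1\times\D^1$ be the set of pairs $(\rho_R,\rho_T)$ for which it has exactly one.
\begin{enumerate}
\item[(a)] For all $\rho_0,\rho_T\in\D^\infty$ we have $(\rho_t,\rho_T)\in\mathcal U$ with probability one.
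\item[(b)] For $1\le k,l\le\infty$, the set $\mathcal U\cap(\D^k\times\D^l)$ is a dense $G_\delta$ in $\D^k\times\D^l$. For every fixed $\rho_T\in\D^\infty$, the set $\{\rho_R\in\D^k:(\rho_R,\rho_T)\in\mathcal U\}$ is a dense $G_\delta$ in $\D^k$.
\item[(c)] Let $(\rho_R,\rho_T)\in\mathcal U$ have the optimal solution $\phi$. Every minimizing sequence converges to $\phi$ strongly in $H^1$. So does every sequence of optimal solutions for data converging to $(\rho_R,\rho_T)$ in $\D^1\times\D^1$.
\item[(d)] If $\Omega$ is a disc and $\rho_T$ is constant, there is $\rho_R\in\D^\infty$ with $(\rho_R,\rho_T)\notin\mathcal U$.
\end{enumerate}
\end{Thm}

The proof of (a)--(c) has four parts: 1) existence and continuity of the optimal value, 2) smoothness of optimal solutions near almost every point, 3) equality of their multipliers, 4) generic rigidity of the resulting overdetermined system. We use the following classical facts throughout; see \cite{HK,IS}.

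\begin{Prop}\label{prop:sob}
A map $f\in H^1_{\rm loc}$ on a plane domain, whose Jacobian lies between two positive constants, is continuous, open and discrete. If it is injective, then $f$ and $f^{-1}$ preserve null sets, the change of variables formula holds, and $f^{-1}\in H^1_{\rm loc}$ with $\nabla f^{-1}=(\nabla f)^{-1}\circ f^{-1}$.
\end{Prop}

A feasible map, extended by the identity, has degree one and is therefore a homeomorphism of $\R^2$. Moreover, if $f$ is injective as above and $g\in H^1_{\rm loc}$, then $g\circ f\in W^{1,1}_{\rm loc}$ and the chain rule holds. This follows by mollifying $g$ and using the Cauchy--Schwarz inequality.

For part 1) we use Moser's flow \cite{Mos}.

\begin{Lem}\label{lem:flow}
For every Lipschitz function $h$ on $\overline\Omega$ with mean zero there is a Lipschitz field $F$ with
\[
 \dv F=-h,\qquad F|_{\partial\Omega}=0,\qquad \|F\|_{W^{1,\infty}}\le C\|h\|_{W^{1,\infty}} .
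\]
Let $F$ be any Lipschitz field with the first two properties, and let $\rho\in\D^1$. As long as $\min(\rho+sh)>0$, the flow $a_s$ of the time-dependent field $F/(\rho+sh)$ is bi-Lipschitz and belongs to $\M(\rho,\rho+sh)$.
\end{Lem}

\begin{proof}
Cover $\partial\Omega$ by finitely many rectangles $I\times I'$ in which, after a rotation, $\Omega=\{x_2>\gamma(x_1)\}$ with $\gamma$ Lipschitz and $\gamma(I)\Subset I'$. Take smooth functions $\chi_i$, compactly supported in the rectangles, with sum $1$ near $\partial\Omega$. Let $\eta_i\in C_c^\infty(I')$ equal $1$ near $\overline{\gamma(I)}$ and near the projection of the support of $\chi_i$. The fields
\[
 F_i=-\eta_i(x_2)\,e_2\int_{\gamma(x_1)}^{x_2}(\chi_ih)(x_1,s)\,ds,
\]
extended by zero, are Lipschitz and vanish on $\partial\Omega$. The function $-h-\sum_i\dv F_i$ is Lipschitz, with compact support in $\Omega$ and mean zero. Bogovski\u\i's bounded right inverse of the divergence \cite[Section III.3]{Ga} writes it as $\dv F_0$ with $F_0\in W^{2,4}_0\subset W^{1,\infty}$. Put $F=F_0+\sum_iF_i$.

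The density $\rho+sh$ solves the continuity equation for the Lipschitz field $F/(\rho+sh)$. It is therefore the image of $\rho$ under $a_s$, which is the last claim.
\end{proof}

\begin{Lem}\label{lem:value}
The function $m$ is finite and locally Lipschitz on $\D^1\times\D^1$. Suppose that $(\rho_R^n,\rho_T^n)\to(\rho_R,\rho_T)$ in this space, $\phi_n\in\M(\rho_R^n,\rho_T^n)$ and $E(\phi_n)\to m(\rho_R,\rho_T)$. Then a subsequence of $(\phi_n)$ converges strongly in $H^1$ to an optimal solution for $(\rho_R,\rho_T)$.
\end{Lem}

\begin{proof}
Lemma \ref{lem:flow} with $h=\rho_T-\rho_R$ shows that $m$ is finite. Let $(\rho_R,\rho_T)$ and $(\rho_R',\rho_T')$ lie near a given pair, at $C^1$ distance $\eta$ from each other. The same lemma and Gronwall's inequality give $a\in\M(\rho_R,\rho_R')$ and $b\in\M(\rho_T,\rho_T')$ with $|\nabla a-I|+|\nabla b-I|\le C\eta$. The bijection $\phi\mapsto b\circ\phi\circ a^{-1}$ between the feasible sets changes $E$ by a factor $1+O(\eta)$. Hence $m$ is locally Lipschitz.

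For the second claim we follow \cite{W}. Along a subsequence, $\phi_n\to\phi$ weakly in $H^1$ and a.e. The Jacobians $J\phi_n=\rho_R^n/\rho_T^n(\phi_n)$ converge boundedly a.e.\ to $\rho_R/\rho_T(\phi)$, and in distributions to $J\phi$. So $\phi$ is feasible, and it is optimal by lower semicontinuity. Since $E(\phi_n)\to E(\phi)$ and $Q$ is positive definite, the convergence is strong.
\end{proof}

Part 2) is the next lemma, which is proved in Section \ref{sec:reg}.

\begin{Lem}\label{lem:reg}
If $\rho_R,\rho_T\in\D^\infty$, every optimal solution is smooth on an open subset of $\Omega$ of full measure.
\end{Lem}

We turn to part 3).

\begin{Lem}\label{lem:mult}
Let $\rho,\rho_T\in\D^\infty$, and suppose that $s\mapsto m(\rho+sh_j,\rho_T)$ is differentiable at $0$ for every $j$. Let $\phi_1,\phi_2$ be optimal for $(\rho,\rho_T)$ and smooth on a disc $B\subset\Omega$. Then there is one function $q\in C^\infty(B)$ such that
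\begin{equation}\label{eq:system}
 \rho_T(\phi_i)J\phi_i=\rho,\qquad \nabla\phi_i^\top\A\phi_i=\rho\nabla q\qquad\text{in }B,\quad i=1,2 .
\end{equation}
\end{Lem}

\begin{proof}
For a Lipschitz field $\zeta$ put
\[
 \ell_i(\zeta)=\int_\Omega Q(\nabla\phi_i)\dv\zeta-DQ(\nabla\phi_i):(\nabla\phi_i\nabla\zeta)\,dx .
\]
Let $h$, $F$ and $a_s$ be as in Lemma \ref{lem:flow}. As $s\to0$, the fields $(a_s-\id)/s$ converge to $F/\rho$ weakly-$*$ in $W^{1,\infty}$. Using $\phi_i\circ a_s^{-1}$ as a competitor, we obtain
\begin{equation}\label{eq:super}
 m(\rho+sh,\rho_T)\le\int_\Omega Q\big(\nabla\phi_i(\nabla a_s)^{-1}\big)Ja_s\,dx
 =m(\rho,\rho_T)+s\,\ell_i(F/\rho)+o(s)
\end{equation}
for both signs of $s$. The case $h=0$ shows that $\ell_i(F/\rho)=0$ whenever $\dv F=0$. Hence $\ell_i(F/\rho)$ is a linear functional of $h$ alone, and it is bounded in the Lipschitz norm by Lemma \ref{lem:flow}. By \eqref{eq:super}, its value at $h_j$ is the derivative of $m$ in the direction $h_j$. Thus the two functionals agree on polynomials of mean zero. By approximation they agree at $h=-\dv(\rho\zeta)$ for $\zeta\in C_c^\infty(B;\R^2)$, which means that $\ell_1(\zeta)=\ell_2(\zeta)$.

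For such $\zeta$, integration by parts gives $\ell_i(\zeta)=\int\nabla\phi_i^\top\A\phi_i\cdot\zeta\,dx$. So the field $\rho^{-1}\nabla\phi_i^\top\A\phi_i$ on $B$ does not depend on $i$. It is orthogonal to all divergence-free test fields and is therefore a gradient.
\end{proof}

System \eqref{eq:system} has six equations for five unknown functions. Part 4) exploits this, starting with the principal symbol. A matrix is called {\em conformal} if it acts as multiplication by a complex number. Put
\[
 \nu=\frac{\mu+\lambda}{2\mu+\lambda}\in[0,1),\qquad p_A(\xi)=|\xi|^2|A^{-\top}\xi|^2-\nu\,(\xi\cdot A^{-\top}\xi)^2 .
\]

\begin{Lem}\label{lem:symbol}
Let $A_1,A_2$ have positive determinant, with $A_2A_1^{-1}$ not conformal. Let $c>0$ and $n\ge1$. Consider the homogeneous polynomial fields $w_1,w_2$ of degree $n+1$ and homogeneous polynomials $\pi$ of degree $n$ for which
\begin{equation}\label{eq:kernel}
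 \tr(A_1^{-1}\nabla w_1)=\tr(A_2^{-1}\nabla w_2),\qquad A_i^\top\A w_i=c\nabla\pi,\quad i=1,2 .
\end{equation}
These triples form a space of dimension at most $12$.
\end{Lem}

\begin{proof}
We first show that $p_{A_1}\ne p_{A_2}$. Suppose otherwise, and put $B_i=A_i^{-\top}$. If $\nu=0$, then $B_2B_1^{-1}$ is a rotation. If $\nu>0$, write $B_i\xi=a_i\xi+b_i\bar\xi$. For $|\xi|=1$ and $\omega=\bar\xi^{\,2}$,
\[
 p_{A_i}(\xi)=|a_i+b_i\omega|^2-\nu\big(\operatorname{Re}(a_i+b_i\omega)\big)^2 .
\]
The Fourier coefficients of $\omega^2$ and $\omega$ are $-\nu b_i^2/4$ and $b_i(\bar a_i-\nu\operatorname{Re}a_i)$. Since $\nu<1$, either $b_1=b_2=0$ or $B_2=\pm B_1$. In every case $B_2B_1^{-1}$ is conformal. So is its inverse transpose $A_2A_1^{-1}$, a contradiction.

Since $(\Delta-\nu\nabla\dv)\A=\mu\Delta^2$, the last equations in \eqref{eq:kernel} imply
\[
 \mu\Delta^2\tr(A_i^{-1}\nabla w_i)=c\,p_{A_i}(\partial)\pi .
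\]
Hence $(p_{A_1}-p_{A_2})(\partial)\pi=0$. A non-zero homogeneous operator $p(\partial)$ of order four maps the homogeneous polynomials of degree $n\ge4$ onto those of degree $n-4$. Indeed, its adjoint for the scalar product $(f(\partial)g)(0)$ is multiplication by $p$, which is injective. So $\pi$ lies in a space of dimension at most $4$; for $n\le3$ this is trivial. Likewise, the symbol of $\A$ is invertible for $\xi\neq0$, so $\A$ maps the homogeneous fields of degree $n+1$ onto those of degree $n-1$, with a kernel of dimension $4$. Given $\pi$, each $w_i$ is determined up to this kernel.
\end{proof}

Fix $\rho_T\in\D^\infty$. We call $\rho\in\D^\infty$ {\em exceptional} if, on some disc $B\subset\Omega$, system \eqref{eq:system} has a smooth solution with $\phi_i(B)\subset\Omega$ such that $\nabla\phi_2(x)\nabla\phi_1(x)^{-1}$ is not conformal at some $x\in B$.

\begin{Lem}\label{lem:jets}
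With probability one, the density $\rho_t$ in \eqref{eq:random} is not exceptional.
\end{Lem}

\begin{proof}
Let $j^nf(x)$ denote the derivatives of $f$ at $x$ of orders $0,\dots,n$. Let $\mathcal Z_n$ be the set of tuples
\[
 z_n=\big(x,\ j^{n+1}\phi_1(x),\ j^{n+1}\phi_2(x),\ j^nq(x)\big)
\]
obtained from all exceptional $\rho$, with all solutions and points $x$ as in the definition. We claim that $\mathcal Z_n$ is covered by finitely many smooth images of open subsets of $\R^{15+12n}$.

This is clear for $\mathcal Z_0\subset\R^{15}$. For $n\ge1$, eliminate $\rho$ from \eqref{eq:system}:
\[
 \rho_T(\phi_1)J\phi_1=\rho_T(\phi_2)J\phi_2,\qquad \nabla\phi_i^\top\A\phi_i=\rho_T(\phi_i)J\phi_i\,\nabla q .
\]
Take all derivatives of order $n$ of the first equation and of order $n-1$ of the others. For $Y=(\nabla^{n+1}\phi_1,\nabla^{n+1}\phi_2,\nabla^nq)(x)$ this gives a linear system
\[
 M_n(z_{n-1})\,Y=R_n(z_{n-1}),
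\]
where $M_n$ and $R_n$ are smooth on the open set where $\phi_1(x),\phi_2(x)\in\Omega$. The kernel of $M_n(z_{n-1})$ is described by \eqref{eq:kernel}, with $A_i=\nabla\phi_i(x)$ and $c=\rho(x)$. By Lemma \ref{lem:symbol}, some minor of $M_n(z_{n-1})$ whose order is the number of columns minus $12$ is non-zero. On the open set where a given such minor is non-zero, Cramer's rule expresses $Y$ as a smooth function of $z_{n-1}$ and twelve entries of $Y$. The claim follows by induction.

The pair $(x,j^n\rho(x))$ is a smooth function of $z_n$. Taking $n=23$, we obtain a set $\mathcal Y$, a finite union of smooth images of open subsets of $\R^{291}$, such that every exceptional $\rho$ satisfies $(x,j^{23}\rho(x))\in\mathcal Y$ for some $x\in\Omega$. As $\mathcal Y$ is $\sigma$-compact, the parameters $t$ for which $\rho_t$ has this property form a Borel set.

There are $299$ non-constant monomials of degree at most $23$. Fix $t_j$ for $j>299$. By Taylor's formula, $(t_1,\dots,t_{299})$ is then a smooth function of $(x,j^{23}\rho_t(x))$. The corresponding section of our Borel set is thus covered by smooth images of open subsets of $\R^{291}$, and is null in $\R^{299}$. Fubini's theorem finishes the proof.
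\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Existence and (c) follow from Lemma \ref{lem:value}. Statement (d) is proved in Section \ref{sec:ex}.

For (a), note that $m(\rho_t,\rho_T)$ is Lipschitz in each $t_j$. By Fubini's theorem and Lemma \ref{lem:jets}, almost surely $\rho_t$ satisfies the hypothesis of Lemma \ref{lem:mult} and is not exceptional. Let $\phi_1,\phi_2$ be optimal for such a $\rho_t$. By Lemma \ref{lem:reg}, almost every point lies in a disc on which both are smooth, and there they solve \eqref{eq:system}. Hence $\nabla\phi_2(\nabla\phi_1)^{-1}$ is conformal a.e. Extend both maps by the identity. Then $\phi_2\circ\phi_1^{-1}\in W^{1,1}_{\rm loc}(\R^2)$ satisfies the Cauchy--Riemann equations, so it is holomorphic by Weyl's lemma. It is the identity outside $\Omega$, and therefore $\phi_1=\phi_2$.

For (b), Lemma \ref{lem:value} shows that the $H^1$ diameter of the set of optimal solutions is upper semicontinuous on $\D^1\times\D^1$. Its zero set $\mathcal U$ is thus a $G_\delta$, and so are the sets in (b). They are dense by (a), because the $c_j$ can be scaled down at will and $\D^\infty$ is dense in each $\D^k$.
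\end{proof}

\begin{Rem}
The theorem in \cite{W} is stated for a merely continuous $\rho_R$, and feasibility is taken there from \cite{DM}, where the data are H\"older continuous and the boundary is smoother. We make no claim of genericity in the $C^0$ topology. For $C^1$ data on a Lipschitz domain, feasibility is supplied by Lemma \ref{lem:flow}.
\end{Rem}

\begin{Rem}
For $\lambda=-\mu$ and constant $\rho_T$, problem \eqref{P} is the minimization of the Dirichlet energy under $\det\nabla\phi=f$ and $\phi|_{\partial\Omega}=\id$. So for generic positive $f\in C^k$ with mean one, this selection principle from \cite{GKL} does single out one solution.
\end{Rem}

\section{Regularity}\label{sec:reg}

In this section we prove Lemma \ref{lem:reg}. An {\em embedding} is a continuous injective map. We need two auxiliary results.

\begin{Lem}\label{lem:osc}
For each $\eta>0$ there is $\eta'>0$ such that every embedding $f\in H^1(B_r;\R^2)$ with $\int_{B_r}|\nabla f-I|^2\le\eta'r^2$ satisfies $\operatorname{osc}_{B_{r/2}}(f-\id)\le\eta r$.
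\end{Lem}

\begin{proof}
Let $r=1$, and consider embeddings $f_n$ with mean zero and $\nabla f_n\to I$ in $L^2$. Then $f_n\to\id$ in $H^1$. The $f_n$ are open, so their components obey the maximum and minimum principles. The Courant--Lebesgue lemma makes them equicontinuous on $\overline B_{1/2}$, where they therefore converge uniformly.
\end{proof}

\begin{Lem}\label{lem:glue}
For $0<s<t\le2s$ there is $\delta_0(s,t)>0$ with the following property. Let $u\in H^1(B_t;\R^2)$ be an embedding with $Ju=1$ and $\|u-\id\|_\infty+\|\nabla u-I\|_2\le\delta_0$. Then there is $v\in H^1(B_t;B_{2t})$ with $Jv=1$, $v=u$ near $\partial B_t$, and
\begin{equation}\label{eq:glue}
 \int_{B_t}|\nabla v-I|^2\le C\int_{B_t\setminus B_s}\Big(|\nabla u-I|^2+\frac{s^2}{(t-s)^4}|u-\id|^2\Big),
\end{equation}
where $C$ is an absolute constant.
\end{Lem}

The proof of Lemma \ref{lem:glue} is given in Appendix \ref{app}.

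\subsection{Decay of the excess}
Let $\phi$ be optimal for smooth densities, and let $x_0\in\Omega$. Near $x_0$ and $\phi(x_0)$ take the smooth charts $a(x)=(x_1,\int^{x_2}\rho_R)$ and $b(x)=(x_1,\int^{x_2}\rho_T)$, whose Jacobians are $\rho_R$ and $\rho_T$. Then $u=b\circ\phi\circ a^{-1}$ is an $H^1$ embedding of a small disc $\omega$ into a compact subset of a disc $\omega'$, and $Ju=1$. It minimizes an integral
\[
 \int_\omega G(z,v,\nabla v)\,dz
\]
among all $v\in H^1(\omega;\omega')$ with $Jv=1$ and $v-u$ compactly supported. Here $G(z,v,\cdot)$ is a positive definite quadratic form whose coefficients are smooth on $\overline\omega\times\overline{\omega'}$. For $B_r(z)\subset\omega$ and $A\in SL_2(\R)$ put
\[
 \mathcal E(z,r,A)=\max\Big\{\frac1{|B_r|}\int_{B_r(z)}|\nabla u-A|^2,\ \sqrt r\Big\}.
\]

\begin{Lem}\label{lem:decay}
For each $M$ there are $\tau\in(0,\frac18)$ and $\eps_*>0$ such that, if $|A|\le M$ and $\mathcal E(z,r,A)\le\eps_*^2$, then $\mathcal E(z,\tau r,A')\le\sqrt\tau\,\mathcal E(z,r,A)$ for some $A'\in SL_2(\R)$.
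\end{Lem}

\begin{proof}
Constants depend on $M$ and $G$ but not on $\tau$, which is fixed at the end. Suppose that the conclusion fails along a sequence with $\eps_n^2=\mathcal E(z_n,r_n,A_n)\to0$. Subtracting a suitable constant $c_n$, write
\[
 u_n(z)=r_n^{-1}A_n^{-1}\big(u(z_n+r_nz)-c_n\big)=z+\eps_nw_n(z),\qquad \|w_n\|_{H^1(B_1)}\le C .
\]
By Lemma \ref{lem:osc}, $u_n\to\id$ uniformly on $B_{1/2}$. Along a subsequence, $w_n\rightharpoonup w$ in $H^1$, and the forms $Q_n(P)=G(z_n,u(z_n),A_nP)$ converge to a positive definite form $Q_\infty$. Since $\dv w_n=-\eps_nJw_n$, we have $\dv w=0$.

Let $v_n$ be bounded in $H^1\cap L^\infty(B_{1/2})$, with $Jv_n=1$ and $v_n-u_n$ compactly supported in $B_{1/2}$. Freezing the coefficients of $G$ costs $O(r_n)=O(\eps_n^4)$. As $\nabla v_n$ and $\nabla u_n$ have the same mean, minimality gives, for any constant matrices $P_n$,
\begin{equation}\label{eq:almost}
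 \int_{B_{1/2}}Q_n(\nabla u_n-P_n)\le\int_{B_{1/2}}Q_n(\nabla v_n-P_n)+O(\eps_n^4).
\end{equation}

First let $\Phi_s$ be the flow of a divergence-free field $\zeta\in C_c^\infty(B_{1/2};\R^2)$, and take $v_n=\Phi_{\eps_n}\circ u_n$ and $P_n=I$. Then $(\nabla v_n-I)/\eps_n-\nabla w_n\to\nabla\zeta$ in $L^2$. Thus \eqref{eq:almost} yields $\int DQ_\infty(\nabla w):\nabla\zeta+Q_\infty(\nabla\zeta)\ge0$, and scaling $\zeta$ gives $\int DQ_\infty(\nabla w):\nabla\zeta=0$. The stream function of $w$ therefore solves an elliptic equation of order four with constant coefficients. Hence $w$ is smooth in $B_{1/2}$, with $|\nabla^2w|\le C$ on $B_{1/4}$.

Next put $P_n=\exp(\eps_n\nabla w(0))\in SL_2(\R)$, $L_n(z)=\eps_nw(0)+P_nz$ and $\hat w_n=(u_n-L_n)/\eps_n$. Then $\hat w_n$ converges in $L^2$ to $w-w(0)-\nabla w(0)z$, which is bounded by $C\tau^2$ on $B_{2\tau}$. Fix $\tau\le s<t\le2\tau$. For large $n$, apply Lemma \ref{lem:glue} to $L_n^{-1}\circ u_n$, compose the result with $L_n$, and insert it into \eqref{eq:almost}. For $\Psi(s)=\limsup_n\int_{B_s}|\nabla\hat w_n|^2$ we get, by filling the hole before letting $n\to\infty$,
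\[
 \Psi(s)\le\frac{C}{C+1}\Psi(t)+\frac{C\tau^8}{(t-s)^4}.
\]
The iteration lemma \cite[Lemma 6.1]{Gi} gives $\Psi(\tau)\le C\tau^4$. So for large $n$ the mean of $|\nabla u-A_nP_n|^2$ over $B_{\tau r_n}(z_n)$ is at most $C\tau^2\eps_n^2$. Also $\sqrt{\tau r_n}\le\sqrt\tau\,\eps_n^2$. This is a contradiction if $C\tau^2<\sqrt\tau$.
\end{proof}

\subsection{Smoothness}
\begin{proof}[Proof of Lemma \ref{lem:reg}]
Almost every $z_0\in\omega$ is an $L^2$ Lebesgue point of $\nabla u$ with $A=\nabla u(z_0)\in SL_2(\R)$. Take $M=|A|+1$. For a suitable $r$, the excess $\mathcal E(z,r,A)$ is as small as we wish for all $z$ near $z_0$. The matrices in Lemma \ref{lem:decay} satisfy $|A'-A|\le(1+\tau^{-1})\mathcal E(z,r,A)^{1/2}$. These increments are summable, so the lemma can be iterated without violating the bound $M$. By Campanato's criterion \cite{Gi}, $u\in C^{1,1/4}$ near $z_0$.

For higher regularity we use a generating function, in the spirit of \cite{EG}. After an area-preserving affine change of the target, $u(z_0)=z_0$ and $\nabla u(z_0)=I$. Using $(z+u(z))/2$ as a coordinate, we can write $u=(\id+\xi)\circ(\id-\xi)^{-1}$ near $z_0$, with $\xi\in C^{1,1/4}$ and $\nabla\xi(z_0)=0$. Because
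\begin{equation}\label{eq:cayley}
 \det(I+\nabla\xi)-\det(I-\nabla\xi)=2\dv\xi,
\end{equation}
the constraint says that $\xi=\nabla^\perp\sigma$ with $\sigma\in C^{2,1/4}$. All $C^2$-small perturbations of $\sigma$ with compact support are admissible. Hence $\sigma$ is a critical point of the unconstrained integral
\[
 \int G\big(z-\xi,\ z+\xi,\ (I+\nabla\xi)(I-\nabla\xi)^{-1}\big)\det(I-\nabla\xi)\,dz,\qquad\xi=\nabla^\perp\sigma .
\]
For $X=s\,k^\perp\otimes k$ we have $(I+X)(I-X)^{-1}=I+2X$ and $\det(I-X)=1$. The integrand has positive second derivative along these lines, so its fourth-order Euler--Lagrange equation is elliptic near $z_0$. The difference quotients of $\sigma$ solve linear elliptic equations in divergence form, with coefficients and data bounded in $C^{0,1/4}$. The interior Schauder estimates \cite{ADN} give $\sigma\in C^{3,1/4}$, and then $\sigma\in C^\infty$ by induction. Thus $\phi$ is smooth near almost every point.
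\end{proof}

\section{An example of non-uniqueness}\label{sec:ex}

We prove Theorem \ref{thm}(d). As in \cite{GKL}, we find radial data for which the radial map is not optimal; here the data must also be smooth. By scaling, let $\Omega=B_1$ and $\rho_T=1/\pi$, and use polar coordinates $(r,\vartheta)$.

For each $\eta>0$ there is a smooth area-preserving diffeomorphism $b$, equal to the identity near $\partial\Omega$, with $|\partial_rb|<\eta$ on some circle $r=r_0$. We take $b=b_1\circ b_2\circ b_3$, where the factors are time-one maps of suitably cut off Hamiltonians.
\begin{itemize}
\item The Hamiltonian $cx_1x_2$, with $c$ large, gives a map $b_1$ which sends a small circle $r=r_0$ to an ellipse of length greater than $2\pi r_0/\eta$.
\item Time-dependent Hamiltonians $(r-r_0)f_s(\vartheta)$ realize every orientation-preserving diffeomorphism of this circle. Choose $b_2$ so that $b_1\circ b_2$ stretches the circle by a constant factor, which exceeds $1/\eta$.
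\item The flow of $(r-r_0)^2f(\vartheta)$ fixes the circle pointwise and adds an arbitrary tangent vector to the radial derivative. Choose $b_3$ so that $\partial_rb\perp\partial_\vartheta b$ on the circle.
\end{itemize}
Since $Jb=1$, we get $|\partial_rb|<\eta$ on the circle, and hence on an annulus $r_0\le r\le r_1<1$.

Let $\phi_n(x)=g_n(r)x/r$, where $g_n$ is a smooth diffeomorphism of $[0,1]$ equal to the identity near both ends. We require that $g_n$ maps $I_n=[\frac12,\frac12+\frac1n]$ onto $[r_0,r_1]$ and that $g_n'$ is uniformly bounded outside $I_n$. Then $\rho_n=J\phi_n/\pi\in\D^\infty$, and both $\phi_n$ and $b\circ\phi_n$ belong to $\M(\rho_n,\rho_T)$. The numbers $K_n=\int_{\{|x|\in I_n\}}(g_n')^2\,dx$ tend to infinity, and
\[
 E(\phi_n)\ge\frac\mu2K_n,\qquad E(b\circ\phi_n)\le C(\mu,\lambda)\,\eta^2K_n+O(1).
\]
So $\phi_n$ is not optimal when $\eta$ is small and $n$ is large.

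Problem \eqref{P} for $(\rho_n,\rho_T)$ is invariant under conjugation by $O(2)$. A unique optimal solution would commute with $O(2)$ and would thus be a radial stretching. The constraint and the boundary condition would force it to be $\phi_n$. Hence there are at least two optimal solutions. \qed

\section{Conclusion}

Planar elastic registration with exact mass preservation can have several solutions, even for smooth images. This is exceptional: for generic images the optimal deformation is unique and stable, however far apart the images are. Our result concerns global minimizers. It does not exclude further local minimizers, and we do not know whether the set of data with a unique solution contains a dense open set.

\appendix
\section{Construction of the comparison maps}\label{app}

We prove Lemma \ref{lem:glue}. First we make $u$ periodic, as in \cite{EK}. Then we lift it to the hyperbolic plane, as in \cite{Su}, so that it becomes the identity at the ideal boundary. Finally we restore the Jacobian. All constants $C$ are absolute, and compositions are often written as products.

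\subsection{Reduction to a cylinder}
Let $r_0=(s+t)/2$, $N=\lceil10^4r_0/(t-s)\rceil$ and $h=2\pi r_0/N$. Put $Z=(\R/N\mathbb Z)\times\R$, with points $z=(x,y)$, and $Z(a,b)=\{a<y<b\}$. The map
\[
 \Pi(x,y)=r_0\sqrt{1-4\pi y/N}\;e^{2\pi ix/N}
\]
embeds $Z(-201,201)$ in $B_t\setminus\overline B_s$, with $J\Pi=h^2$. The first two derivatives of $\Pi/h$ are bounded by $C$. We write $u$ again for $\Pi^{-1}u\Pi$ on $Z(-200,200)$, and set
\[
 \eps=\|\nabla u-I\|_2+N\|u-\id\|_2,\qquad\delta=\sqrt N\eps+\|u-\id\|_\infty .
\]
Then $h^2\eps^2$ is bounded by the right side of \eqref{eq:glue}. We may assume that $\eps>0$ and, by the choice of $\delta_0$, that $N^2\delta$ is as small as we wish. It suffices to find $v$ on $Z(-9,9)$ with
\begin{equation}\label{eq:goal}
 Jv=1,\quad v=u\text{ for }y<-1,\quad v=\id\text{ for }y>3,\quad\|v-\id\|_{H^1}\le C\eps,\quad\|v-\id\|_\infty\le C\delta .
\end{equation}
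The original map preserves the area enclosed by each circle. By Stokes' theorem, $w=u-\id$ therefore satisfies
\begin{equation}\label{eq:flux}
 \int_0^Nw_2(1+\partial_xw_1)\,dx=0\qquad\text{for a.e. }y .
\end{equation}

\subsection{Compositions}
For a map $f$ put
\[
 e_f=|f-\id|^2+|\nabla f-I|^2+|Jf-1|^2+|\nabla Jf|^2 .
\]
We call an embedding $f$ {\em small} on a band if $f$ and $Jf$ are weakly differentiable there, $\int e_f\le C\eps^2$, and $|f-\id|+|Jf-1|\le C\delta$. By Proposition \ref{prop:sob}, $u$ and $u^{-1}$ are small on $Z(-199,199)$. If $f$ and $g$ are small, then $fg$ and $J(fg)$ are in $W^{1,1}_{\rm loc}$, the uniform bounds persist, and
\begin{equation}\label{eq:comp}
 e_{fg}\le C\big(e_f\circ g+e_g+(e_f\circ g)\,e_g\big).
\end{equation}
The last term need not be integrable. We control it by inserting a random map between the factors.

\begin{Lem}\label{lem:comp}
Let $(a,b)$ and $(p,q)$ be subintervals of $(-200,200)$. Let $f,g$ be small on $Z(a,b)$, and suppose that the integral of $e_{fg}$ over $Z(a+1,b-1)\setminus Z(p,q)$ is at most $C\eps^2$. Then there is an area-preserving bi-Lipschitz map $\kappa$ of $Z$, equal to the identity outside $Z(p-2,q+2)$, such that $f\kappa g\kappa^{-1}$ is small on $Z(a+2,b-2)$. Moreover, $\kappa g'\kappa^{-1}$ is small on $Z(a'+1,b'-1)$ whenever $g'$ is small on $Z(a',b')$.
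\end{Lem}

\begin{proof}
Put $k_1=\sqrt N\eps\le\delta$ and $k_2=\eps/\sqrt N$. Extend $e_f$ by zero and let $H(y)=\int e_f(x,y)\,dx$, regarded also as a function on $Z$. Let $O\subset\R$ be the open set where the uncentered maximal function of $H$ exceeds $8\|H\|_{L^1(\R)}$. Then $|O|\le1/4$.

{\em Step 1: a random displacement.} Let $d(z)=\dist(y,\R\setminus O)$. Cover $\{y\in O\}$ by Whitney discs $B_j=B(z_j,r_j)$, $r_j=d(z_j)/10$. They can be chosen to fall into an absolute number $n$ of families, in each of which the discs $3B_j$ are disjoint. Let $t_1,\dots,t_n$ be independent and uniform in the unit disc. For $B_j$ in the $i$th family, cut off the stream function of the constant field $k_2r_jt_i$ inside $3B_j$, so that the time-one map is the translation by $k_2r_jt_i$ on $2B_j$. Let $\tau_i$ consist of these maps, and put $\tau=\tau_n\cdots\tau_1$. Then $\tau$ preserves area, $|\nabla\tau-I|\le Ck_2$ and $|\tau-\id|\le Ck_2d$.

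Let $z\in B_j$, with $B_j$ in the $i$th family, and condition on all parameters except $t_i$. Then $\tau_i\cdots\tau_1z$ is uniform on a disc of radius $k_2r_j$. The remaining factors preserve area. So the law of $\tau z$ has density at most $C(k_2d(z))^{-2}$, and it is supported in $B(z,Ck_2d(z))$. It follows that
\[
 \mathbb E\,H(\tau z)\le\frac C{k_2d(z)}\int_{y-2d(z)}^{y+2d(z)}H\le\frac{C\eps^2}{k_2},
\]
because the interval contains a point outside $O$. The final bound also holds for a.e.\ $z$ with $y\notin O$, where $\tau z=z$.

{\em Step 2: a random shear.} The set of $s\in[1,2]$ with $p-s\notin O$ and $q+s\notin O$ has measure at least $1/2$. For such $s$, the map $\tau$ preserves $D=Z(p-s,q+s)$ and fixes its boundary. Define
\[
 \sigma_s(x,y)=\big(x+k_1(s+\min\{y-p,q-y\}),\ y\big),
\]
and let $\kappa=\sigma_s\tau$ in $D$ and $\kappa=\id$ elsewhere. For fixed $z$, the integral of $1_D(z)e_f(\kappa z)$ over these $s$ is at most $H(\tau z)/k_1$. Integrate against the image of the measure $e_g\,dz$ under $g$, which is absolutely continuous, and use Step 1. For some choice of $s$ and the $t_i$ we obtain
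\begin{equation}\label{eq:overlap}
 \int_{g^{-1}(D)}(e_f\circ\kappa g)\,e_g\le\frac{C\eps^4}{k_1k_2}=C\eps^2 .
\end{equation}

{\em Step 3: the estimates.} Up to an error $Ck_2$, the matrix $\nabla\kappa$ is locally constant outside a $C\delta$-neighborhood of the three circles $y=p-s$, $y=(p+q)/2$, $y=q+s$. Let $Y$ be a slightly larger such neighborhood, so that $|Y|\le CN\delta$. For a small $g'$,
\[
 |\nabla\kappa\circ g'-\nabla\kappa|^2\le\psi:=C(k_2^2+k_1^21_Y)\le1,\qquad\int_{Z(-203,203)}\psi\le C\eps^2(1+N^2\delta).
\]
Since $J(\kappa g'\kappa^{-1})=Jg'\circ\kappa^{-1}$, the chain rule gives $e_{\kappa g'\kappa^{-1}}\circ\kappa\le C(e_{g'}+\psi)$. This proves the last claim.

Let $F=f\kappa g\kappa^{-1}$. On $g^{-1}(D)$, inequality \eqref{eq:comp} gives
\[
 e_F\circ\kappa\le C(e_f\circ\kappa g)(1+e_g)+C(e_g+\psi).
\]
Elsewhere $F\kappa=fg$, and $\kappa=\id$ except on $Y$, so that $e_F\circ\kappa\le C(e_{fg}+\psi)$ a.e. Now \eqref{eq:overlap} and the hypothesis give $\int e_F\le C\eps^2$.
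\end{proof}

\subsection{A periodic map}
Let $T(x,y)=(x,y+100)$. Fix a smooth diffeomorphism $\gamma$ acting only on $y$, with $\gamma=\id$ for $y\le-55$ and $\gamma=T$ for $y\ge-45$. By the chain rule,
\[
 u_1=\gamma u\gamma^{-1}\qquad\text{and}\qquad u_2=\gamma T^{-1}uT\gamma^{-1}
\]
are small on $Z(-150,150)$. For $y<-56$ we have $(u_1,u_2)=(u,T^{-1}uT)$, and for $y>56$ we have $(u_1,u_2)=(TuT^{-1},u)$.

Apply Lemma \ref{lem:comp} to $f=u^{-1}$ and $g=u_1$, with $(a,b)=(-150,80)$ and $(p,q)=(-60,80)$. We obtain $\hat u_1=\kappa_1u_1\kappa_1^{-1}$, small on $Z(-149,149)$, such that $u_3=u^{-1}\hat u_1$ is small on $Z(-148,78)$. Moreover, $u_3=\id$ for $y<-63$.

Thus $u_2u_3$ equals $u_2$ for $y\le-70$ and $\hat u_1$ for $y\ge60$. We may therefore apply the lemma to $f=u_2$ and $g=u_3$, with $(a,b)=(-148,78)$ and $(p,q)=(-70,60)$. The resulting map is small on $Z(-146,76)$ and equals $\hat u_1$ for $y>63$. Continue it upwards by $\hat u_1$. It then equals $T^{-1}uT$ for $y<-73$ and $TuT^{-1}$ for $y>83$, so its displacement on $Z(-100,100)$ extends periodically.

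Conjugating by $T$, we obtain an embedding $U=\id+W$ of the plane which equals $u$ on $Z(-10,10)$. The displacement $W$ is defined on the torus $\mathbb T=\R^2/(N\mathbb Z\times200\mathbb Z)$, and $U$ is small on $\mathbb T$.

We next make $U$ fix a lattice. Let $\Lambda=(\frac12,\frac12)+\mathbb Z^2$ and $r(z)=\dist(z,\Lambda)$. By Fubini's theorem and the weak maximal inequality, we can translate the coordinates by a vector of length less than $1/10$ so that
\[
 \sum_{p\in\Lambda\cap\mathbb T}\Big(|W(p)|^2+\int_{B_1(p)}\frac{|W(z)-W(p)|^2}{|z-p|^2}\,dz\Big)\le C\eps^2,
\]
and so that the maximal function of $|\nabla W|^2$, over radii at most $1$, is at most $C\eps^2$ at every $p\in\Lambda$. Lemma \ref{lem:osc} then gives $|W(z)-W(p)|\le|z-p|/2$ on $B_{1/4}(p)$. Take $\chi\in C_c^\infty(B_{1/4})$ equal to $1$ on $B_{1/5}$, and replace $U$ by
\[
 \Big(\id-\sum_{p\in\Lambda}W(p)\chi(\cdot-p)\Big)\circ U .
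\]
The left factor is small with bounded $e$, so the new $U=\id+W$ is small by \eqref{eq:comp}. It equals $u$ for $|y|<1/5$, and
\begin{equation}\label{eq:pinned}
 |W|\le\frac r2,\qquad\int_{\mathbb T}e\le C\eps^2,\qquad\text{where }e:=e_U+\frac{|W|^2}{r^2}.
\end{equation}

\subsection{A hyperbolic lift}
We need one fixed branched covering, which does not depend on $u$ or $N$.

\begin{Lem}\label{lem:theta}
There are $\beta\in(1,2)$, $c_0\in(0,\frac1{20})$ and a continuous map $\theta$ from $\Sigma=\{|y|<\beta\}\subset\R^2$ to $\R^2$ with the following properties, where $d(z)=\beta-|y|$.
\begin{enumerate}
\item[(i)] $\theta(z+e_1)=\theta(z)+e_1$, and $\theta=\id$ for $|y|<4c_0$.
\item[(ii)] The set $\theta^{-1}(\Lambda)$ is discrete. Outside it $\theta$ is smooth, with $|\nabla\theta|\le C/d$, $|(\nabla\theta)^{-1}|\le Cd$ and $|\nabla^2\theta|\le C/(d^2\,r\circ\theta)$.
\item[(iii)] $J\theta$ extends to a smooth positive function, and $|\nabla^i\log J\theta|\le Cd^{-i}$ for $i=1,2$.
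\item[(iv)] For every measurable $\psi\ge0$ on $\mathbb T$ and every $z\in\Sigma$,
\[
 \int_{Z(-\beta,\beta)}\psi\circ\theta\le C\int_{\mathbb T}\psi,\qquad\int_{B(z,d(z)/2)}\psi\circ\theta\le Cd(z)^2\int_{\mathbb T}\psi .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Tile the hyperbolic plane by reflecting a regular quadrilateral $K$ with angles $\pi/4$. Use the conformal strip model $\Sigma$, with $K$ symmetric about both axes and with two sides on $x=\pm\frac12$. This fixes $\beta=\pi/(4\operatorname{arcosh}(\sqrt2\cos\frac\pi8))\in(1,2)$. Map $K$ conformally onto $[-\frac12,\frac12]^2$, respecting vertices and symmetries. Schwarz reflection extends this to a holomorphic map on $\Sigma$. It sends tiles to unit squares, commutes with translation by $e_1$, and preserves the real axis. Its critical points are the vertices. They are simple, and they form the preimage of $\Lambda$.

Postcompose with the same radial homeomorphism in each disc $B_{1/4}(p)$, $p\in\Lambda$. We take it to be a diffeomorphism away from $p$, the identity near the boundary, and $p+\zeta\mapsto p+\zeta/\sqrt{|\zeta|}$ near $p$. Near each vertex the map now reads $p+\zeta^2/|\zeta|$ in a holomorphic coordinate $\zeta$. This model has Jacobian $2$, bounded gradient, and second derivatives $O(1/|\zeta|)$. Thus (ii) and (iii) hold near $K$. They transfer to all tiles, with uniform constants, by equivariance and Koebe's distortion theorem.

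In particular, $\int_{K'}\psi\circ\theta\le C|K'|\int_{\theta(K')}\psi$ for each tile $K'$, and $|K'|$ is comparable to $d^2$ on $K'$. The $N$ horizontal translates of a tile are sent to different squares of $\mathbb T$. The tiles modulo translation by $e_1$ have total area $2\beta$. This proves the first bound in (iv). The second holds because $B(z,d(z)/2)$ meets a bounded number of tiles.

Near the real axis our map is an orientation-preserving diffeomorphism which preserves the axis and commutes with translation by $e_1$. By isotopy extension on $\Sigma/\mathbb Ze_1$, its local inverse extends to a diffeomorphism which commutes with this translation and is the identity outside a thin band. Precomposing with it gives (i) and changes only the constants in (ii)--(iv).
\end{proof}

For $\theta(z)\notin\Lambda$, the segment from $\theta(z)$ to $U(\theta(z))$ stays at distance at least $r(\theta(z))/2$ from $\Lambda$, by \eqref{eq:pinned}. By (ii) it has a lift starting at $z$, of length at most $Cd(z)|W(\theta(z))|$. Let $V(z)$ be the end point, and put $V(z)=z$ on $\theta^{-1}(\Lambda)$. Then $V$ is continuous, descends to the cylinder, and satisfies $\theta V=U\theta$. Hence
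\[
 \nabla V=(\nabla\theta\circ V)^{-1}(\nabla U\circ\theta)\nabla\theta,\qquad JV=(JU\circ\theta)\,\frac{J\theta}{J\theta\circ V}.
\]
Put $g=JV-1$. Integrating (ii) and (iii) along the lifted segment gives
\begin{equation}\label{eq:V}
 \frac{|V-\id|^2}{d^2}+|\nabla V-I|^2+g^2+d^2|\nabla g|^2\le Ce\circ\theta,\qquad\frac{|V-\id|}d+|g|\le C\delta .
\end{equation}
The discrete set $\theta^{-1}(\Lambda)$ is removable for weak differentiability. Since $V=u$ for $|y|<3c_0$, we may redefine $V=u$ for $y\le0$. We also set $V=\id$ for $y\ge\beta$. By \eqref{eq:pinned}, \eqref{eq:V} and (iv), the map $V$ satisfies all of \eqref{eq:goal} except $JV=1$.

\subsection{Correction of the Jacobian}
The correction has to be bi-Lipschitz, because $\nabla V$ is only square integrable. We use the approximation theorem of Bourgain and Brezis \cite{BB}; see also \cite[(1.1)--(1.2)]{BRWY}.

\begin{Prop}\label{prop:BB}
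Let $\eta>0$, let $k\in\R^2$ be a unit vector, and let $f\in\dot W^{1,2}(\R^2)$. There is $\tilde f$ with
\[
 \|\tilde f\|_\infty+\|\nabla\tilde f\|_2\le C_\eta\|\nabla f\|_2,\qquad\|k\cdot\nabla(f-\tilde f)\|_2\le\eta\|\nabla f\|_2 .
\]
\end{Prop}

\begin{Lem}\label{lem:div}
Let $f\in H^1\cap L^\infty(\R^2)$ have mean zero and support in $\overline B_r$. There is a field $\xi\in H^2$, supported in $\overline B_{2r}$, with
\[
 \dv\xi=f,\qquad\|\nabla^2\xi\|_2\le C\|\nabla f\|_2,\qquad\|\nabla\xi\|_\infty\le C(\|\nabla f\|_2+\|f\|_\infty).
\]
\end{Lem}

\begin{proof}
By scaling, let $r=1$. Every $b\in L^2(\R^2;\R^2)$ is the row-wise divergence of the trace-free field $Y_0=\nabla p+\nabla p^\top-(\dv p)I$, where $p=\Delta^{-1}b$, and $\|\nabla Y_0\|_2\le C\|b\|_2$. Write $Y_0=\sum_{i=1}^3f_i\,k_i^\perp\otimes k_i$ for three fixed, pairwise non-parallel unit vectors $k_i$. The divergence of the $i$th term involves only $k_i\cdot\nabla f_i$. So Proposition \ref{prop:BB} gives a trace-free $Y_1$ with $\|\dv Y_1-b\|_2\le\frac12\|b\|_2$ and $\|Y_1\|_\infty+\|\nabla Y_1\|_2\le C\|b\|_2$. Iterating on the error, we find a trace-free $Y$ with $\dv Y=b$ and a bound of the same form.

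Take $b=\frac12\nabla f$. Then $\frac12fI-Y$ is divergence-free, so it is the cofactor matrix of a gradient $\nabla\xi$. We have $\dv\xi=f$, and both estimates hold. Normalize $\xi$ to have mean zero on $B_2$. On $B_2\setminus\overline B_1$ it is divergence-free with zero flux, so it has a stream function of mean zero. Cutting off this function gives the required support, and preserves the estimates by Poincar\'e's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
{\em Step 1: localization of $g$.} With $w=V-\id$ we have $g=\dv F$, where
\[
 F=(w_1+w_1\partial_yw_2,\ w_2-w_1\partial_xw_2),\qquad|F|^2\le Cd^2\,e\circ\theta\quad\text{on }Z(0,\beta).
\]
On $Z(c_0,3c_0)$ we have $V=u$. There $F$ is divergence-free, and by \eqref{eq:flux} it has a periodic stream function $\sigma$ of mean zero. Poincar\'e's inequality on this band gives
\[
 \|\sigma\|_2\le CN\|F\|_2\le CN(\|w\|_2+\delta\|\nabla w\|_2)\le C\eps .
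\]
Cutting off $\sigma$ changes $F$ by at most $C\eps$ in $L^2(Z(0,3c_0))$. We may thus assume that $F$, like $g$, vanishes for $y<c_0$.

Take Whitney discs $B_j$ for $Z(0,\beta)$, whose radii $r_j$ are $1/100$ of the distance from their centers to the boundary. We choose them so that the discs $\frac12B_j$ cover the band and the discs $12B_j$ have bounded overlap. Let $\chi_j\in C_c^\infty(B_j)$ be a standard partition of unity, bounded below on $\frac12B_j$. By \eqref{eq:V} and Lemma \ref{lem:theta}(iv),
\[
 n_j^2:=\int_{B_j}\Big(|\nabla g|^2+\frac{g^2}{r_j^2}+\frac{|F|^2}{r_j^4}\Big)\qquad\text{satisfies}\qquad n_j\le C\eps,\quad\sum_jr_j^2n_j^2\le C\eps^2 .
\]
Define
\[
 m_{ij}=\int(\chi_j\nabla\chi_i-\chi_i\nabla\chi_j)\cdot F,\qquad g_j=\chi_jg-\sum_im_{ij}\frac{\chi_i+\chi_j}{\int(\chi_i+\chi_j)} .
\]
We have $m_{ij}=-m_{ji}$, $\sum_im_{ij}=\int\chi_jg$ and $|m_{ij}|\le Cr_j^2n_j$. Hence $g=\sum_jg_j$, and each $g_j$ has mean zero and support in $4B_j$. Moreover, $\|\nabla g_j\|_2\le Cn_j$ and $\|g_j\|_\infty\le C\delta$.

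{\em Step 2: a fixed point.} For a large constant $C_1$, let $\mathcal K$ be the set of sequences of fields $\xi_j\in H^2$, supported in $\overline{12B_j}$, with
\[
 \|\nabla\xi_j\|_\infty+\|\nabla^2\xi_j\|_2\le C_1\delta\quad\text{for all }j,\qquad\sum_jr_j^2\|\nabla^2\xi_j\|_2^2\le C_1^2\eps^2 .
\]
This set is convex, and compact in the product of the $H^1$ topologies. For $(\xi_j)\in\mathcal K$, the field $\xi=\sum_j\xi_j$ vanishes outside $Z(0,\beta)$ and has Lipschitz constant at most $CC_1\delta$. If $C_1\delta$ is small, then $\id\pm\xi$ are bi-Lipschitz, and the functions
\[
 f_j=\tfrac12\,g_j\circ(\id-\xi)\,\det(I-\nabla\xi)
\]
have mean zero and support in $\overline{6B_j}$. With $C$ independent of $C_1$, they satisfy
\[
 \|f_j\|_\infty\le C\delta,\qquad\|\nabla f_j\|_2\le Cn_j+C\delta\|\nabla^2\xi\|_{L^2(6B_j)} .
\]
Lemma \ref{lem:div} gives fields $\xi_j'$ with $\dv\xi_j'=f_j$. By bounded overlap they obey the bounds defining $\mathcal K$, with $C(1+C_1\delta)$ in place of $C_1$. So $(\xi_j')\in\mathcal K$ if $C_1$ is large and $\delta$ is small.

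Assign to $(\xi_j)$ the set of all $(\xi_j')\in\mathcal K$ with $\dv\xi_j'=f_j$ for every $j$. This set is non-empty and convex. The graph of the assignment is closed, because convergence in $\mathcal K$ implies convergence of each $f_j$ in $L^2$. The Kakutani--Fan--Glicksberg theorem \cite{Gl} provides a fixed point. For it,
\[
 2\dv\xi=g\circ(\id-\xi)\,\det(I-\nabla\xi).
\]
By \eqref{eq:cayley}, the map $v=V\circ(\id-\xi)\circ(\id+\xi)^{-1}$ has Jacobian one. Finally, $\|\xi\|_\infty\le C\delta$ and $\|\xi\|_{H^1}^2\le C\sum_jr_j^2\|\nabla^2\xi_j\|_2^2\le C\eps^2$. So $v$ satisfies \eqref{eq:goal}. Conjugating by $\Pi$, and extending by the original map outwards and by the identity inwards, proves the lemma.
\end{proof}

\end{document}
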